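# The exact phase transition of binary weighted $l_1$ minimization and other concave penalties for Gaussian linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimizing binary weights jointly with the unknown vector in a weighted $l_1$ problem amounts to minimizing the capped $l_1$ penalty. This is known to give the sparsest solution of $Ax=b$ when the cap is small enough. We determine, for every fixed cap, how many Gaussian equations are needed. Let $A$ be an $m\times n$ standard Gaussian matrix with $m/n\to\delta\in(0,1)$, and let $b=Ax^0$, where $x^0$ is a sparse vector with i.i.d. entries, independent of $A$. We give a variational formula of Parisi type for a number $\delta_c$. With probability tending to one, $x^0$ is the unique global minimizer if $\delta>\delta_c$, and is not a global minimizer if $\delta<\delta_c$. The result holds for every separable, even, continuous penalty that is concave on $[0,\infty)$ and has finite mean on the signal. This includes SCAD, MCP and $l_p$ with $0<p<1$. As the cap tends to zero, $\delta_c$ tends to the fraction of nonzero entries, whereas the replica symmetric formula does not.

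**Keywords:** Sparse optimization, capped $l_1$ penalty, phase transition, Parisi formula.

**AMS subject classifications.** 15A29, 60D05, 82B44, 90C26, 94A12

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $m<n$. The sparsest solution of $Ax=b$ solves

$$\min_x\|x\|_0\quad s.t.\quad Ax=b.\tag{1}$$

Zhu, Huang, Chen and Peng [22] replace (1) by a problem in which the weights are also unknown:

$$\min_{x,w}\sum_{i=1}^n w_i(|x_i|-\varepsilon)\quad s.t.\quad Ax=b,\ w\in\{0,1\}^n.\tag{2}$$

They prove that (1) and (2) are equivalent when $\varepsilon<\varepsilon_0$. Here $\varepsilon_0$ is the minimum, over feasible vectors, of the $s$-th largest magnitude, and $s$ is the optimal value of (1). They also report that their algorithm deteriorates when $\varepsilon$ is too small. It therefore matters for which $\varepsilon$ the equivalence actually holds.

For Gaussian matrices of proportional size, $\varepsilon_0=O(n^{-1/2})$ (Subsection 4.3), so their condition covers no fixed $\varepsilon$. We answer the question for every fixed $\varepsilon$. More generally, we locate the phase transition of

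$$\min_x\sum_{i=1}^n\phi(x_i)\quad s.t.\quad Ax=b\tag{3}$$

for concave penalties $\phi$.

### 1.1 Previous work

The related results fall into four classes.

(i) *Deterministic conditions.* Exactness of the capped $l_1$ penalty for small caps is proved in [4, 12, 22]. Zhang and Zhang [20] give sufficient conditions on the design for general concave penalties.

(ii) *Convex problems.* The threshold of $l_1$ minimization is the Donoho–Tanner curve [7]. For a general convex penalty it is the statistical dimension of the descent cone [2]. Gordon's inequality [9] gives success, and the converse depends on convexity.

(iii) *Bounds for nonconvex problems.* Bounds on thresholds of $l_p$ minimization were obtained by Chartrand and Staneva [5], Wang, Xu and Tang [19], and Stojnic [16].

(iv) *Replica formulas.* Replica symmetric predictions for nonconvex recovery appear in [11, 21]. Bereyhi, Müller and Schulz-Baldes [3] derive nonrigorous formulas with broken replica symmetry for regularized least squares. Stojnic [17] develops a duality framework that leads to expressions of a similar kind.

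The works in (iv) are the closest to ours in form. To our knowledge, the exact threshold of (3) in the proportional regime has not been proved for the capped $l_1$, SCAD, MCP or $l_p$ penalty with $0<p<1$.

### 1.2 Our contribution

Under the assumptions of Subsection 1.3, we prove that (3) has a sharp threshold $\delta_c=W^2$, with $W$ given by (7). Above it, $x^0$ is the unique global minimizer with high probability. Below it, another feasible vector is better by an amount proportional to $n$ (Theorem 4.1). For (2) with a small cap, we also show that the replica symmetric restriction of the formula is strictly too large (Corollary 4.1).

The proof uses the methods developed for the Parisi formula [18]. These are Guerra's interpolation [10], here with a Poisson number of constraints as in [8], the Aizenman–Sims–Starr scheme [1], and Panchenko's ultrametricity theorem [14]. The energy $\|Ah\|^2$ is not a Gaussian process, so two further observations are needed.

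* The contribution of one equation is a functional of Crisanti–Sommers type [6]. Its tangent bounds involve only a *convex* function of the overlap, which gives the interpolation a sign.
* After a rotation, a new unknown appears in only *one* equation. An exact Gaussian identity then matches the two bounds.

The results concern global minimizers for noiseless data. They make no claim about running time or about the case $\delta=\delta_c$.

Section 2 presents the formula and the tools. Section 3 computes the least cost of a bounded null vector. Section 4 proves the phase transition and applies it to (2). Section 5 concludes.

### 1.3 Notations and assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|h|_n=\|h\|/\sqrt n$ for the *radius* of $h$, and $\hat h=h/\|h\|$. The variable $Z$ is standard normal and independent of everything else. Integrals without limits are over $s\in[0,1]$. "W.h.p." means with probability tending to one as $n\to\infty$.

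We assume the following throughout.

* $A$ has independent $N(0,1)$ entries, $m/n\to\delta\in(0,1)$, and $b=Ax^0$.
* The entries of $x^0$ are independent copies of a variable $X$, independent of $A$, and $\rho=\mathbb P(X\ne0)\in(0,1)$.
* $\phi:\mathbb R\to[0,\infty)$ is even, continuous, concave on $[0,\infty)$ and not identically zero, with $\phi(0)=0$ and $\mathbb E\phi(X)<\infty$.

Such a $\phi$ is nondecreasing on $[0,\infty)$, and $|\phi(u)-\phi(v)|\le\phi(u-v)$. We use the standard fact that, outside an event of exponentially small probability, all $m$ singular values of $A$ lie in $[\frac12(1-\sqrt\delta)\sqrt n,\,3\sqrt n]$.

## 2 The variational formula

In this section we restate the problem on the null space, define the threshold, and collect the probabilistic tools.

### 2.1 Equivalent problem

Minimizing (2) over $w$ leaves $\sum_i\min(|x_i|,\varepsilon)-n\varepsilon$. Thus (2) is problem (3) with $\phi_\varepsilon(u)=\min(|u|,\varepsilon)$.

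If $m>\|x^0\|_0$, then $x^0$ is almost surely the unique solution of (1). Indeed, $b$ almost surely lies outside the span of any set of fewer than $m$ columns that omits an index of the support. For $\delta>\rho$, equivalence of (1) and (2) therefore means that $x^0$ is the unique minimizer of (3).

We call a measurable function $c(x,h)$ a *cost* if $c(x,0)=0$ and $|c(x,h)-c(x,h')|\le\omega(|h-h'|)$. Here $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. Put $C_n(h)=\frac1n\sum_ic(x_i^0,h_i)$. By Jensen's inequality,

$$|C_n(h)-C_n(h')|\le\omega(\|h-h'\|_1/n)\le\omega(|h-h'|_n).\tag{4}$$

A cost is *nontrivial* if $\mathbb P(c(X,h_0)<0)>0$ for some real $h_0$.

The main example is $c_\phi(x,h)=\phi(x+h)-\phi(x)$, with $\omega=\phi$. It is nontrivial, since for $x\neq0$ it is negative at every rational $h$ near $-x$. For this cost, $x^0$ is the unique minimizer of (3) exactly when $C_n>0$ on $\ker A\setminus\{0\}$.

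### 2.2 The threshold

A *parameter* is a triple $\theta=(\gamma,\sigma,\lambda)$. Here $\gamma\ge0$ is a nondecreasing step function on $[0,1)$, $\sigma>0$ is a continuous function on $[0,1]$, and $\lambda\in\mathbb R$.

Suppose $\gamma=\gamma_j$ on $[s_{j-1},s_j)$, where $0=s_0<\dots<s_K=1$. For a function $f$, set $f_K=f$ and

$$f_{j-1}(y)=\frac1{\gamma_j}\log\mathbb E\exp\Big\{\gamma_jf_j\Big(y+Z\Big(\int_{s_{j-1}}^{s_j}\sigma^2\Big)^{1/2}\Big)\Big\},\qquad T_{\gamma,\sigma}f=f_0(0).\tag{5}$$

A step with $\gamma_j=0$ is an ordinary expectation. The functional $T_{\gamma,\sigma}$ is monotone and commutes with adding constants.

For $0<r<B$, define

$$F_x(y)=\max_{|h|\le B}\{hy-\lambda h^2-c(x,h)\},\qquad N(\theta,r,B)=\mathbb E\,T_{\gamma,\sigma}F_X+\lambda r^2-\frac{r^2}2\int s\sigma^2\gamma,\tag{6}$$

and

$$W(c)=\sup_{0<r<B}\ \inf_\theta\ \frac{N(\theta,r,B)}{r\int\sigma}.\tag{7}$$

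The threshold will be $\delta_c=W(c_\phi)^2$. We also put

$$\mathcal P(\theta,r)=r\sqrt\delta\int\sigma-N(\theta,r,B),\qquad P(\delta,r,B)=\sup_\theta\mathcal P(\theta,r).$$

**Lemma 2.1.** *Let $c$ be a nontrivial cost. Then $0\le W(c)\le1$, and the following statements hold:*

*i) if $\delta<W(c)^2$, then $P(\delta,r,B)<0$ for some $0<r<B$;*

*ii) if $\delta>W(c)^2$ and $I\subset(0,\infty)$ is compact, then there is $v>0$ such that $P(\delta,r,B)\ge v$ for all $r\in I$ and all large $B$.*

*Proof.* Take $\gamma=0$, $\sigma$ constant and $\lambda=\sigma/(2r)$. Then $N\le\sigma r+\omega(B)$, and letting $\sigma\to\infty$ gives $W\le1$.

On the linear function $y\mapsto hy$, the functional $T_{\gamma,\sigma}$ equals $\frac{h^2}2\int\sigma^2\gamma$. Hence, for any $H$ defined jointly with $X$ such that $|H|\le B$ and $\mathbb EH^2=r^2$,

$$N(\theta,r,B)\ge-\mathbb Ec(X,H)+\frac{r^2}2\int(1-s)\sigma^2\gamma\ge-\mathbb Ec(X,H).$$

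Let $r\in[r_1,r_2]\subset(0,\infty)$, and fix $p\in(0,\frac12)$ with $ph_0^2\le r_1^2$. Let $U$ be uniform on $[0,1]$ and independent of $X$. Set $H=h_0$ if $U<p$ and $c(X,h_0)<0$, set $H=B$ if $U>1-p'$, and set $H=0$ otherwise. Here $p'\le r_2^2/B^2$ is chosen so that $\mathbb EH^2=r^2$.

Since $\omega(B)/B^2\to0$, there is $N_0>0$ with $N\ge N_0$ for all $\theta$, all $r\in[r_1,r_2]$ and all large $B$. In particular, $W\ge0$.

i) There are $k>\sqrt\delta$ and $r,B$ such that $N\ge kr\int\sigma$ for all $\theta$. As $N$ is nondecreasing in $B$, we may take $B$ large. Then $\mathcal P\le-(1-\sqrt\delta/k)N_0$ for all $\theta$.

ii) Fix $W<k<\sqrt\delta$. For each $r,B$, some $\theta$ has $N\le kr\int\sigma$. For this $\theta$ we have $\mathcal P\ge(\sqrt\delta/k-1)N_0$. $\square$

### 2.3 Adding one equation

We begin with the Gaussian identity mentioned in the introduction.

**Lemma 2.2.** *Let $\zeta\geq0$ be a nondecreasing step function, let $\kappa>0$, and put $\chi(s)=1/\kappa+\int_s^1\zeta$. For Lipschitz $\psi$,*

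$$T_{\zeta,1}\Big[-\frac{\kappa y^2}2+\psi(\kappa y)\Big]=-\frac12\int\frac1\chi+T_{\zeta,1/\chi}\,\psi.\tag{8}$$

*Proof.* Consider a step of length $e$ on which $\zeta=z>0$. Let $\chi_-$ and $\chi_+$ be the values of $\chi$ at its left and right ends, so that $\chi_-=\chi_++ze$. For $Y\sim N(y,e)$,

$$\frac1z\log\mathbb E e^{-zY^2/(2\chi_+)}=-\frac{y^2}{2\chi_-}-\frac1{2z}\log\frac{\chi_-}{\chi_+}.$$

Under the law tilted by this exponential, $Y/\chi_+$ is normal with mean $y/\chi_-$ and variance $e/(\chi_-\chi_+)$. On this step, $1/\chi$ has integral $z^{-1}\log(\chi_-/\chi_+)$, and $1/\chi^2$ has integral $e/(\chi_-\chi_+)$.

So one step of (5) maps $-y^2/(2\chi_+)+\psi_+(y/\chi_+)$ to $-y^2/(2\chi_-)+\psi_-(y/\chi_-)$, minus half the integral of $1/\chi$ over the step. Here $\psi_-$ is obtained from $\psi_+$ by the corresponding step of $T_{\zeta,1/\chi}$. The same statement is immediate for $z=0$. Backward induction gives (8). $\square$

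A *Gibbs measure* below is a family of random positive weights on a countable set of states, each of which carries a nonzero vector $h$. The total weight is $\mathcal Z$. The bracket $\langle\cdot\rangle$ averages over independent samples from the normalized weights, and $R_{l,l'}=\hat h^l\cdot\hat h^{l'}$.

For $k\ge2$, $p\ge1$ and a monomial $Q$ in $(R_{l,l'})_{l<l'\le k}$, the Ghirlanda–Guerra defect is

$$\Big|\mathbb E\langle QR_{1,k+1}^p\rangle-\frac1k\mathbb E\langle Q\rangle\,\mathbb E\langle R_{1,2}^p\rangle-\frac1k\sum_{l=2}^k\mathbb E\langle QR_{1,l}^p\rangle\Big|.\tag{9}$$

Enumerate these quantities, and let $\Delta$ be their sum with coefficients $2^{-1},2^{-2},\dots$. We quote two facts from [15, Chapter 2].

**(F1)** For $0<z_1<\dots<z_K<1$, the Ruelle cascade is a random probability vector $(v_\alpha)$ on the leaves $\alpha\in\mathbb N^K$ of a tree. Attach i.i.d. Gaussian vectors to the non-root vertices. Let $Y_\alpha$ be a fixed function of the vectors on the path to $\alpha$, with $Y_\alpha$ and $e^{Y_\alpha}$ integrable. Then $\mathbb E\log\sum_\alpha v_\alpha e^{Y_\alpha}$ is obtained by integrating out the levels $j=K,\dots,1$ through $Y\mapsto z_j^{-1}\log\mathbb Ee^{z_jY}$. The variance of $\log\sum_\alpha v_\alpha e^{Y_\alpha}$ is bounded in terms of the $z_j$ alone.

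**(F2)** Suppose a random positive semidefinite infinite array with unit diagonal is invariant in law under permutations of the indices, and all its defects (9) vanish. Then $R_{1,2}\ge0$ almost surely. Moreover, the off-diagonal array is a limit in law of arrays $(q_{\alpha^l\wedge\alpha^{l'}})$. Here the $\alpha^l$ are sampled from a Ruelle cascade, $\alpha\wedge\alpha'$ is the length of the common initial segment, and $0\le q_0\le\dots\le q_K\le1$.

Fact (F1) is Theorem 2.9 of [15] together with its proof. Fact (F2) combines the Dovbysh–Sudakov representation with Theorems 2.13–2.17 there, and rests on [14].

**Lemma 2.3.** *Consider Gibbs measures with $\Delta\to0$, and an independent standard Gaussian vector $a$. There are a subsequence and step distribution functions $\zeta_l$ on $[0,1]$ such that*

$$\lim_n\mathbb E\langle\xi(R_{1,2})\rangle=\lim_l\int\xi\,d\zeta_l,\qquad\lim_n\mathbb E\log\langle e^{f(a\cdot\hat h)}\rangle=\lim_lT_{\zeta_l,1}f$$

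*for all continuous $\xi$, and all continuous $f$ satisfying $-C(1+y^2)\le f(y)\le C$ for some $C$. The second limit is unchanged if $Y_n=\langle e^{f(a\cdot\hat h)}\rangle$ is replaced by $Y_n'$, where $Y'_n-Y_n\to0$ in probability and $\log Y'_n$ is bounded in $L^2$.*

*Proof.* Pass to a subsequence on which the overlap arrays converge in law, and apply (F2) to the limit. Let $\zeta_l$ be the distribution function of the overlap in the $l$-th cascade. This gives the first limit.

The variables $Y_n$ are uniformly bounded. Their $k$-th moment is the expectation of a bounded continuous function of the $k\times k$ overlap array, so they converge in law.

In the $l$-th cascade, let $y_\alpha$ be a centered Gaussian field with covariance $q_{\alpha\wedge\alpha'}$. The variable
$$\sum_\alpha v_\alpha\mathbb E_Ze^{f(y_\alpha+\sqrt{1-q_K}Z)}$$
has moments given by the same functions of its array, with the diagonal set to one. These variables therefore have the same limit law as $Y_n$. By (F1), their logarithms have mean $T_{\zeta_l,1}f$.

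By Jensen's inequality, all the logarithms are bounded in $L^2$. Thus their means converge. The same argument applies to $Y'_n$. $\square$

To obtain $\Delta\to0$, we use the perturbation of [15, Section 3.2]. Let $g_p$ be independent centered Gaussian fields on the unit sphere with covariances $(u\cdot u')^p$. For $t=(t_p)\in[0,3]^{\mathbb N}$, put

$$g_n^t=n^{1/3}\sum_{p\ge1}2^{-p}t_pg_p.$$

Multiplying the weights by $e^{g_n^t(\hat h)}$ changes $\mathbb E\log\mathcal Z$ by $O(n^{2/3})$. Averages over $t$ are taken uniformly on $[1,2]^{\mathbb N}$.

**Lemma 2.4.** *i) Suppose the weights depend on a real $u$ through a factor $e^{uY}$, and let $\Lambda(u)=\log\mathcal Z$. Assume that, on a neighborhood of a fixed compact interval $J$, we have $\mathbb E|\Lambda-\mathbb E\Lambda|=O(\sqrt n)$ and $|\mathbb E\Lambda'|\le K_n$, where $K_n/\sqrt n\to\infty$. Then*
$$\int_J\mathbb E\langle|Y-\mathbb E\langle Y\rangle|\rangle\,du=o(K_n).$$

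*ii) If the perturbed $\log\mathcal Z$ has variance $O(n)$ uniformly in $t\in[0,3]^{\mathbb N}$, then the average of $\Delta$ over $t$ tends to zero.*

*Proof.* i) First, $\int_J\mathbb E\langle(Y-\langle Y\rangle)^2\rangle\,du=\int_J\mathbb E\Lambda''\le2K_n$. Next, convexity gives, for small $e>0$,

$$\mathbb E|\Lambda'(u)-\mathbb E\Lambda'(u)|\le\mathbb E\Lambda'(u+e)-\mathbb E\Lambda'(u-e)+O(\sqrt n/e).$$

The right side has integral $O(K_ne+\sqrt n/e)$ over $J$. Take $e^2=\sqrt n/K_n$.

ii) Apply i) with $u=t_p$, $Y=n^{1/3}2^{-p}g_p(\hat h)$ and $K_n=6n^{2/3}$. By Gaussian integration by parts, $|\mathbb E\langle QY(h^1)\rangle-\mathbb E\langle Q\rangle\mathbb E\langle Y\rangle|$ equals $kt_p4^{-p}n^{2/3}$ times (9). Hence each defect tends to zero on average. $\square$

**Remark.** Every $\log\mathcal Z$ in Section 3 has variance $O(n)$, for the following reasons.

* The cascade and its fields contribute $O(1)$, by (F1).
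* The gradient in $A$ has norm $O(\|A\|)$, and the perturbation has variance $O(n^{2/3})$. The Gaussian Poincaré inequality applies to both.
* Each $x_i^0$ has bounded influence, so the Efron–Stein inequality applies.
* A random number of rows will have variance $O(n)$, and each row changes the conditional mean by $O(1)$.

For the same reasons, the normalized minima in Section 3 have variance $O(1/n)$.

## 3 The least cost of a null vector

We now show that $P(\delta,r,B)$ describes the least cost of a null vector of radius $r$ with entries bounded by $B$. In this section $c$ is any cost.

### 3.1 Lower bound

**Theorem 3.1.** *Let $I\subset(0,B)$ be compact and let $v<\inf_{r\in I}P(\delta,r,B)$. W.h.p., every $h\in\ker A$ with $\|h\|_\infty\le B$ and $|h|_n\in I$ satisfies $C_n(h)>v$.*

*Proof.* By compactness, it suffices to treat radii in some neighborhood of each $r\in I$. Choose $\theta$ with $\mathcal P(\theta,r)>v$. By continuity, we may assume $0<\gamma_1<\dots<\gamma_K$.

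We use positive constants $\mu$, $\eta$, $\beta>\gamma_K$ and $\eta'<r^2/2$, chosen at the end. Put $\kappa=\beta\mu$. Let $\mathcal N$ be an $\eta\sqrt n$-net of, and contained in, the shell

$$\{h\in[-B,B]^n:\ \big||h|_n^2-r^2\big|\le\eta'\},$$

with $|\mathcal N|\le(1+2B/\eta)^n$.

Define $\xi(s)=\int_0^s(s-u)\sigma(u)^2du$ for $s\ge0$, and $\xi(s)=0$ for $s<0$. This function is convex on $[-1,1]$. Put $\vartheta(s)=s\xi'(s)-\xi(s)$, so that $\vartheta'=s\sigma^2$ on $[0,1]$.

Take the cascade with parameters $\gamma_j/\beta$. On it, take independent centered Gaussian fields $y_1,\dots,y_n$ with covariance $\xi'(s_{\alpha\wedge\alpha'})$, and $y_0$ with covariance $\vartheta(s_{\alpha\wedge\alpha'})$. For $\tau\in[0,1]$, let $M_\tau$ be Poisson with mean $\tau\delta n$, and let $a_1,a_2,\dots$ be independent Gaussian rows. Give the state $(h,\alpha)\in\mathcal N\times\mathbb N^K$ the weight

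$$v_\alpha\exp\Big\{-\beta nC_n(h)-\frac\kappa2\sum_{j\le M_\tau}(a_j\cdot\hat h)^2+\beta\sqrt{1-\tau}\sum_{i=1}^nh_iy_i(\alpha)+\beta r\sqrt{\tau n}\,y_0(\alpha)+g_n^t(\hat h)\Big\}.$$

Let $\Phi(\tau)=\frac1n\mathbb E\log\mathcal Z$, and write $s_*=s_{\alpha^1\wedge\alpha^2}$. Differentiating the Poisson law and integrating the Gaussian fields by parts gives

$$\Phi'=\delta\,\mathbb E\log\langle e^{-\kappa(a\cdot\hat h)^2/2}\rangle+\frac{\beta^2}2\mathbb E\Big\langle r^2\vartheta(1)-r^2\vartheta(s_*)-\xi'(1)|h^1|_n^2+\xi'(s_*)\frac{h^1\cdot h^2}n\Big\rangle.$$

On the shell, $|h^1\cdot h^2/n-r^2R_{1,2}|\le\eta'$. Convexity gives $\xi'(s_*)R_{1,2}-\vartheta(s_*)\le\xi(R_{1,2})$. The second term of $\Phi'$ is therefore at most

$$-\frac{\beta^2r^2}2\big(\xi(1)-\mathbb E\langle\xi(R_{1,2})\rangle\big)+\beta^2\xi'(1)\eta'.\tag{10}$$

For the first term, let $\zeta$ be a step distribution function, and let $\chi$ be as in Lemma 2.2. The arithmetic–geometric mean inequality and Fubini's theorem give

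$$-\frac\delta{2\chi}\le-\beta r\sqrt\delta\,\sigma+\frac{\beta^2r^2}2\sigma^2\chi,\qquad\int\sigma^2\chi=\frac{\xi'(1)}\kappa+\xi(1)-\int\xi\,d\zeta.$$

Apply Lemma 2.3, and (8) with $\psi=0$. Along any sequence of pairs $(\tau,t)$ with $\Delta\to0$, the first term of $\Phi'$ is then at most

$$-\beta r\sqrt\delta\int\sigma+\frac{\beta^2r^2}2\Big(\frac{\xi'(1)}\kappa+\xi(1)-\mathbb E\langle\xi(R_{1,2})\rangle\Big)+o(1).\tag{11}$$

All terms are uniformly bounded, and $\Delta\to0$ in measure in $(\tau,t)$ by Lemma 2.4. Hence (11) also holds after averaging over $(\tau,t)$. The overlap terms in (10) and (11) cancel. On average over $t$, we obtain

$$\Phi(1)-\Phi(0)\le-\beta r\sqrt\delta\int\sigma+\frac{\beta r^2\xi'(1)}{2\mu}+\beta^2\xi'(1)\eta'+o(1).$$

At $\tau=0$, bound each coordinate by $F_{x_i^0}$ and apply (F1):

$$\Phi(0)\le\log(1+2B/\eta)+\beta\big(\mathbb E\,T_{\gamma,\sigma}F_X+\lambda r^2+|\lambda|\eta'\big)+o(1).$$

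At $\tau=1$, the sums over $h$ and $\alpha$ factorize, and replacing $M_1$ by $m$ changes $\Phi$ by $o(1)$. With $V_n=\min_{h\in\mathcal N}\{C_n(h)+\frac\mu{2n}\|A\hat h\|^2\}$, this gives

$$\Phi(1)\ge-\beta\,\mathbb EV_n+\frac{\beta r^2}2\int s\sigma^2\gamma-o(1).$$

Combining the last three displays,

$$\mathbb EV_n\ge\mathcal P(\theta,r)-\frac{r^2\xi'(1)}{2\mu}-\frac{\log(1+2B/\eta)}\beta-(\beta\xi'(1)+|\lambda|)\eta'-o(1).$$

Now let $h$ be a null vector in the shell. If $\|A\|\le3\sqrt n$, comparison with its nearest net point gives $V_n\le C_n(h)+\omega(\eta)+9\mu\eta^2/r^2$. Choose $\mu$ large, then $\eta$ small, then $\beta$ large, then $\eta'$ small. Since $V_n$ concentrates, the theorem follows. $\square$

### 3.2 Upper bound

**Theorem 3.2.** *Let $0<r<B$, $v>P(\delta,r,B)$ and $\eta>0$. W.h.p., there is $h\in\ker A$ with $\big||h|_n-r\big|\le\eta$ and $C_n(h)<v$.*

*Proof.* Write $P=P(\delta,r,B)$. Fix $\mu>0$ and then a large $L$. We write $o_L(1)$ for a quantity that tends to zero as $L\to\infty$ with $\mu$ fixed.

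Let $\Sigma$ be an equally spaced grid in $[-B,B]$ that contains $\pm B$, has mesh at most $L^{-2}$, and has an even number of points. Thus $0\notin\Sigma$. Put $\beta=L\log|\Sigma|$ and $\kappa=\beta\mu$. For $\nu\in[r^2,r^2+L^{-2}]\subset(0,B^2)$, consider the penalty function

$$\mathcal E(h)=C_n(h)+\frac\mu{2n^2}\|Ah\|^2+LD(h)^2,\qquad D(h)=|h|_n^2-\nu.$$

When $A$ has $l$ rows, let $\mathcal Z_{n,l}=\sum_{h\in\Sigma^n}\exp\{-\beta n\mathcal E(h)+g_n^t(\hat h)\}$. Let $M_n$ be binomial with parameters $(n,\delta)$, and put $\Phi_n=\mathbb E\log\mathcal Z_{n,M_n}$. We bound $\Phi_{n+1}-\Phi_n$ from below.

*Step 1: adding an unknown.* Write a state of the larger system as $(h,q)$ with $q\in\Sigma$, and its matrix as $[A,a']$. We make three replacements.

* Replacing the coefficient $\kappa/(2(n+1))$ by $\kappa/(2n)$ only decreases the weights.
* Replacing the perturbation by $g_n^t(\hat h)$ changes its covariance by $O(n^{-1/3})$, because radii are bounded away from zero. By Gaussian interpolation, the expected logarithm changes by the same order.
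* The radius term is $\beta L(nD+q^2-\nu)^2/(n+1)$. It equals $\beta L\{nD^2-D^2+2D(q^2-\nu)\}+O(1/n)$.

Next, rotate $\mathbb R^l$ so that $a'$ becomes $-\|a'\|$ times the last unit vector. The rotated $A$ is still standard Gaussian and independent of $a'$, and $q$ now occurs only in the last row. Hence

$$\mathbb E\log\mathcal Z_{n+1,l}\ge\mathbb E\log\mathcal Z_{n,l-1}+U_{l-1}-o(1),$$

where, with the bracket of $\mathcal Z_{n,l-1}$,

$$U_{l-1}=\mathbb E\log\Big\langle\sum_{q\in\Sigma}\exp\Big\{-\beta c(X,q)+\beta L\big(D^2-2D(q^2-\nu)\big)-\frac\kappa{2n}(a\cdot h-\|a'\|q)^2\Big\}\Big\rangle.$$

Put $G_l=\mathbb E\log(\mathcal Z_{n,l+1}/\mathcal Z_{n,l})$. Both $U_l$ and $G_l$ are bounded uniformly for $l\le n$.

The variable $M_{n+1}$ is $M_n$ plus an independent Bernoulli variable of mean $\delta$. Also, the total variation distance between the laws of $M_n$ and $M_n-1$ tends to zero. Ignoring the exponentially unlikely event $M_n=0$, we obtain

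$$\Phi_{n+1}-\Phi_n\ge\delta\,\mathbb EU_{M_n}+(1-\delta)\,\mathbb E(U_{M_n-1}-G_{M_n-1})-o(1)=J_n-o(1),\tag{12}$$

uniformly in $(t,\nu)$, where $J_n=\mathbb EU_{M_n}-(1-\delta)\mathbb EG_{M_n}$.

*Step 2: choosing $t$ and $\nu$.* Up to a deterministic factor, $\nu$ enters the weights through $e^{2\beta L\nu\|h\|^2}$. By Lemma 2.4, both $\Delta$ and $\mathbb E\langle|D-\mathbb E\langle D\rangle|\rangle$ therefore tend to zero on average over $(t,\nu)$.

Since $J_n$ is bounded, we can choose $(t,\nu)$ for each $n$ so that these two quantities tend to zero and $J_n$ exceeds its average $\bar J_n$ by at most $o(1)$. Pass to a subsequence that attains $\liminf\bar J_n$, on which $\nu$ converges, $\mathbb E\langle D\rangle\to d$, and Lemma 2.3 applies. Then $|h|_n$ converges in probability to some $r_*>0$, with $\nu\to r_*^2-d$ and $|r_*^2-r^2|\le|d|+L^{-2}$.

We claim that

$$Ld^2=o_L(1).\tag{13}$$

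The entropy of the Gibbs measure is at most $n\log|\Sigma|$, and $\mathbb E\langle g_n^t\rangle=O(n^{2/3})$. Therefore

$$-\mathbb E\min_{\Sigma^n}\mathcal E\le\frac{\Phi_n}{\beta n}\le-\mathbb E\langle\mathcal E\rangle+\frac1L+o(1).\tag{14}$$

Given $h$, decrease all its magnitudes, or increase them toward $B$, until $D=0$. This moves $h$ by at most $\sqrt{|D(h)|}$ in the norm $|\cdot|_n$, since $(u-u')^2\le|u^2-u'^2|$ for $u,u'\ge0$. Round the result to the grid. On the event $\|A\|\le3\sqrt n$, this shows that

$$\min_{\Sigma^n}\mathcal E\le\mathcal E(h)-LD(h)^2+\omega_1\big(\sqrt{|D(h)|}+L^{-2}\big)+4B^2L^{-3},$$

where $\omega_1(u)=\omega(u)+9\mu Bu$. Together with (14), we get $Ld^2\le\omega_1(\sqrt{|d|}+L^{-2})+O(1/L)$. Since $|d|\le B^2$, this first gives $d=O(L^{-1/2})$, and then (13).

*Step 3: identifying the limit.* Put $\kappa_*=\kappa r_*^2$, $\lambda=2Ld+\mu\delta/2$, and

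$$\tilde F_x(y)=\frac1\beta\log\sum_{q\in\Sigma}e^{\beta(qy-\lambda q^2-c(x,q))}.$$

In $U_{M_n}$ we have $D\to d$, $|h|_n\to r_*$ and $\|a'\|^2/n\to\delta$ in probability. Given $X=x$, the logarithm of the inner sum therefore tends to the following function of $y=a\cdot\hat h$:

$$-\frac{\kappa_*y^2}2+\beta\tilde F_x\Big(\frac{\sqrt\delta}{\beta r_*}\kappa_*y\Big)+\beta\lambda r_*^2-\frac{\delta\kappa_*}2-\beta Ld^2.$$

The corresponding function for $G_{M_n}$ is $-\kappa_*y^2/2$.

Apply Lemma 2.3, dominated convergence in $X$, and (8). We find that $\lim J_n$ is the limit, along $\zeta=\zeta_l$, of

$$\beta\,\mathbb E\,T_{\gamma,\sigma}\tilde F_X+\beta\lambda r_*^2-\frac{\delta\kappa_*}2-\frac\delta2\int\frac1\chi-\beta Ld^2,\tag{15}$$

where

$$\chi(s)=\frac1{\kappa_*}+\int_s^1\zeta,\qquad\gamma=\beta\zeta,\qquad\sigma=\frac{\sqrt\delta}{\beta r_*\chi}.$$

The triple $\theta=(\gamma,\sigma,\lambda)$ is a parameter in the sense of Subsection 2.2. Since $(1/\chi)'=\zeta/\chi^2$, integration by parts gives

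$$\beta r_*\sqrt\delta\int\sigma+\frac{\beta r_*^2}2\int s\sigma^2\gamma=\delta\int\frac1\chi+\frac\delta2\int\frac{s\zeta}{\chi^2}=\frac{\delta\kappa_*}2+\frac\delta2\int\frac1\chi.$$

Round the maximizer in (6) to the grid, upward if $y\ge0$ and downward otherwise. This gives
$$\tilde F_x\ge F_x-2|\lambda|BL^{-2}-\omega(L^{-2})=F_x-o_L(1).$$
By (13), expression (15) is therefore at least $-\beta(\mathcal P(\theta,r_*)+o_L(1))$.

Finally, $\sigma\le\mu B$ and $\int\sigma^2\gamma\le\mu$. Using (13) again,

$$|\mathcal P(\theta,r_*)-\mathcal P(\theta,r)|\le\mu B|r_*-r|+(\mu+2L|d|)|r_*^2-r^2|=o_L(1).$$

These errors are uniform in $\zeta$. Hence $\liminf\bar J_n\ge-\beta(P+o_L(1))$.

*Step 4: conclusion.* Average (12) over $(t,\nu)$, sum over $n$, and apply (14). On average over $\nu$, this gives
$$\limsup_n\mathbb E\min_{\Sigma^n}\mathcal E\le P+o_L(1).$$
Replacing $\nu$ by $r^2$ changes $\mathcal E$ by $O(1/L)$. Replacing $M_n$ by $m$ changes the expected minimum by $o(1)$.

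By concentration, w.h.p. some $h$ has $\mathcal E(h)\le P+o_L(1)$. Since $C_n(h)\ge-\omega(B)$, this vector has $\|Ah\|=O(n/\sqrt\mu)$ and $D(h)=O(L^{-1/2})$. Projection onto $\ker A$ moves it by $O(\mu^{-1/2})$ in the norm $|\cdot|_n$. Choose $\mu$ large, then $L$ large, and apply (4). $\square$

## 4 The phase transition

Exact recovery concerns all null vectors. We first remove the bound on the entries, and then treat very small and very large radii.

### 4.1 Removing the bound on the entries

The next lemma is standard. Part ii) is Kashin's representation; see [13].

**Lemma 4.1.** *Let $0<\delta'<\delta$. There are $k_0,K_0>0$ such that, w.h.p.:*

*i) every $h\in\ker A$ has more than $\delta'n$ entries of magnitude at least $k_0|h|_n$;*

*ii) every $u\in\mathbb R^m$ equals $Ae$ for some $e$ with $\|e\|_\infty\le K_0\|u\|/n$.*

*Proof.* i) The vectors in the unit ball with at most $\delta'n$ nonzero entries have a $k_0$-net of size at most $2^n(3/k_0)^{\delta'n}$. A unit null vector violating i) lies within $2k_0$ of a net point $y$. For small $k_0$, and on the event $\|A\|\le3\sqrt n$, this point satisfies $\|y\|\ge\frac12$ and $\|Ay\|\le6k_0\sqrt n$. For a fixed $y$, that has probability at most $(Ck_0)^m$, with $C$ depending only on $\delta$. A union bound proves i) for small $k_0$.

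ii) The row space of $A$ is distributed as the null space of an $(n-m)\times n$ Gaussian matrix. By i) and the bound on the singular values, w.h.p. $\|A^Tu\|_1\ge n\|u\|/K_0$ for all $u$. Statement ii) is the dual of this inequality. $\square$

**Proposition 4.1.** *Let $c$ be a nontrivial cost. The following statements hold:*

*i) if $\delta<W(c)^2$, there are $R,v>0$ such that w.h.p. some $h\in\ker A$ has $|h|_n\le R$ and $C_n(h)\le-v$;*

*ii) if $\delta>W(c)^2$ and $0<r_1\le r_2$, there is $v>0$ such that w.h.p. $C_n(h)\ge v$ for all $h\in\ker A$ with $r_1\le|h|_n\le r_2$.*

*Proof.* Part i) follows from Lemma 2.1 i) and Theorem 3.2.

For ii), fix $W(c)^2<\delta'<\delta$. Let $A'$ be a standard Gaussian matrix with $m'=\lfloor\delta'n\rfloor$ rows. Take $k_0<1$ from Lemma 4.1 i) for the fraction $\delta/2$, and put $r_0=k_0r_1\sqrt\delta/2$.

By Lemma 2.1 ii), there is $v>0$ such that $P(\delta',r,B+1)\ge4v$ for all $r\in[r_0/2,r_2+1]$ and all large $B$. Define

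$$\mathcal T=\{h:\ \|h\|_\infty\le B,\ r_0\le|h|_n\le r_2,\ C_n(h)\le2v\}.$$

Let $K_0$ be the constant of Lemma 4.1 ii) for $A'$. Choose $k>0$ with $K_0k\le\min(1,r_0/2)$ and $\omega(K_0k)\le v$. Note that $k$ does not depend on $B$.

Any $h\in\mathcal T$ with $\|A'h\|\le kn$ can be corrected to a null vector of $A'$ with entries bounded by $B+1$, radius in $[r_0/2,r_2+1]$, and cost at most $3v$. Theorem 3.1 excludes such vectors. So w.h.p. $\min_{\mathcal T}\|A'h\|>kn$.

This minimum is an $r_2\sqrt n$-Lipschitz function of $A'$. Gaussian concentration about the median now gives, for $x^0$ in a set of probability tending to one,

$$\mathbb P(\mathcal T\cap\ker A'\ne\emptyset\mid x^0)\le e^{-k^2n/(2r_2^2)}.\tag{16}$$

Put $j=\lceil r_2^2n/B^2\rceil$. Take $B$ so large that, for large $n$,

$$j\le\min(m-m',\delta n/4),\qquad\binom nj\le e^{k^2n/(4r_2^2)},\qquad\omega(r_2\sqrt{j/n})\le v.$$

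For each index set $J$ of size $j$, choose an $m'\times m$ matrix $O_J$ with orthonormal rows, depending only on $A_J$, such that $O_JA_J=0$. Then $O_JA_{J^c}$ is standard Gaussian. By (16) and a union bound, w.h.p. there is no pair $(J,h')$ with $h'\in\mathcal T$, $h'_J=0$ and $O_JAh'=0$.

Now let $h\in\ker A$ have radius in $[r_1,r_2]$. Let $J$ index its $j$ largest magnitudes, and obtain $h'$ by setting these entries to zero. Then $O_JAh'=0$ and $\|h'\|_\infty\le B$. Lemma 4.1 i) gives $r_0\le|h'|_n\le r_2$. Since $h'\notin\mathcal T$, we must have $C_n(h')>2v$. By (4), $C_n(h)\ge v$. $\square$

### 4.2 Exact recovery

**Theorem 4.1.** *Under the assumptions of Subsection 1.3, let $\delta_c=W(c_\phi)^2$. Then $\rho\le\delta_c\le1$, and the following statements hold:*

*i) if $\delta>\delta_c$, then w.h.p. $x^0$ is the unique global minimizer of (3);*

*ii) if $\delta<\delta_c$, there is $v>0$ such that w.h.p. some feasible $x$ satisfies $\sum_i\phi(x_i)\le\sum_i\phi(x_i^0)-vn$.*

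*Proof.* Part ii) is Proposition 4.1 i), and $\delta_c\le1$ by Lemma 2.1.

*Step 1: $\delta_c\ge\rho$.* Suppose not, and take $\delta\in(\delta_c,\rho)$. There are $\tau,\eta>0$ such that w.h.p. the set $J=\{i:|x_i^0|\ge\tau\}$ has at least $m+\eta n$ elements.

Let $h$ be an extreme point of $\{h\in\ker A:h_{J^c}=0,\ \|h\|_\infty\le\tau\}$. At least $\eta n$ of its entries equal $\pm\tau$, so $|h|_n\in[\tau\sqrt\eta,\tau]$. Concavity gives $C_n(h)+C_n(-h)\le0$. This contradicts Proposition 4.1 ii).

From now on $\delta>\delta_c$. Fix $\delta'\in(\rho,\delta)$ and the corresponding $k_0<1$ of Lemma 4.1. By Proposition 4.1 ii), it remains to prove $C_n(h)>0$ for null vectors whose radius $r$ is large, or positive and small.

*Step 2: large radii.* By Lemma 4.1 i), w.h.p. every null vector with $r\ge R$ satisfies

$$\frac1n\sum_i\phi(x_i^0+h_i)\ge\big(\delta'-\mathbb P(|X|>k_0R/2)-o(1)\big)\,\phi(k_0R/2).$$

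As $n\to\infty$ and then $R\to\infty$, the right side tends to $\delta'\sup\phi$. This exceeds $\mathbb E\phi(X)$, which is finite and at most $\rho\sup\phi$. So $C_n(h)>0$ once $R$ is large.

*Step 3: small radii.* Put $k_1=(\delta'-\rho)/2$. By Lemma 4.1 i), w.h.p. every null vector satisfies

$$\#\{i:\ x_i^0=0,\ |h_i|\ge k_0r\}\ge k_1n.\tag{17}$$

Let $\ell=\phi'(0+)\in(0,\infty]$. We consider two cases.

*Case $\ell=\infty$.* By concavity and (17), the zero entries of $x^0$ contribute at least $k_0k_1\phi(r)$ to $C_n(h)$.

Choose $\eta>0$ with $\eta+\sqrt\eta\le k_0k_1/2$, and then $\tau>0$ with $\mathbb P(0<|X|<\tau)<\eta$. Since $\phi(u)\le\phi(r)(1+|u|/r)$, the entries with $0<|x_i^0|<\tau$ contribute at least $-(\eta+\sqrt\eta)\phi(r)$. For $|x|\ge\tau$, concavity gives $c_\phi(x,u)\ge-|u|\phi(\tau)/\tau$. Hence

$$C_n(h)\ge\tfrac12k_0k_1\phi(r)-r\phi(\tau)/\tau.$$

This is positive for all small $r>0$.

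*Case $\ell<\infty$.* Let $\dot c(x,u)=\lim_{t\downarrow0}c_\phi(x,tu)/t$. This is a cost with $\omega(u)=\ell u$, and it is positively homogeneous in $u$. Write $\dot C_n$ for its empirical average.

The function $e(x,\tau)=\sup_{0<|u|\le\tau}|c_\phi(x,u)-\dot c(x,u)|/|u|$ is at most $2\ell$ and tends to zero with $\tau$. Splitting the coordinates according to whether $|h_i|\le\tau$, we get

$$|C_n(h)-\dot C_n(h)|\le r\Big(\frac1n\sum_ie(x_i^0,\tau)^2\Big)^{1/2}+\frac{2\ell r^2}\tau.$$

So for each $\eta>0$ there is $r_\eta>0$ such that, w.h.p.,

$$|C_n(h)-\dot C_n(h)|\le\eta|h|_n\quad\text{whenever }|h|_n\le r_\eta.\tag{18}$$

It now suffices to find $v>0$ such that w.h.p. $\dot C_n(h)\ge v|h|_n$ on $\ker A$. If $\dot c(X,\cdot)\ge0$ almost surely, this follows from (17) with $v=\ell k_0k_1$.

Otherwise $\dot c$ is nontrivial, and we claim that $W(\dot c)^2\le\delta_c$. If not, take an aspect ratio strictly between these two numbers. Proposition 4.1 i) gives a null vector with $\dot C_n(h)\le-v'|h|_n$, for a fixed $v'>0$. Rescale it to radius $r_\eta$ with $\eta=v'/2$. Then (18) gives $C_n(h)<0$, which contradicts Proposition 4.1 ii) for $c_\phi$.

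Thus $\delta>W(\dot c)^2$. Proposition 4.1 ii) for $\dot c$ at radius one, together with homogeneity, provides $v$. $\square$

**Remark.** For $\phi(u)=|u|$, Theorem 4.1 implies that $\delta_c$ is the Donoho–Tanner threshold. Restricting (7) to $\gamma\equiv0$ gives the replica symmetric expression associated with Gordon's inequality. We denote its square by $\delta_{\rm RS}$, so that $\delta_c\le\delta_{\rm RS}$.

### 4.3 The choice of the cap

Write $\delta_c(\varepsilon)$ and $\delta_{\rm RS}(\varepsilon)$ for these two numbers when $\phi=\phi_\varepsilon$.

**Corollary 4.1.** *The following statements hold:*

*i) for $\delta\in(\rho,1)$, problems (1) and (2) are w.h.p. equivalent if $\delta>\delta_c(\varepsilon)$, and w.h.p. not equivalent if $\delta<\delta_c(\varepsilon)$;*

*ii) $\delta_c(\varepsilon)\to\rho$ as $\varepsilon\to0$;*

*iii) if $\mathbb P(|Z|>z)=\rho$, then $\liminf_{\varepsilon\to0}\delta_{\rm RS}(\varepsilon)\ge\mathbb E[Z^2;|Z|>z]>\rho$.*

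*Proof.* i) This follows from Theorem 4.1 and Subsection 2.1.

ii) Fix $\rho<\delta_1<\delta_2<\delta$. It suffices to show that $x^0$ is w.h.p. the unique minimizer for every small fixed $\varepsilon$.

Let $S$ be the support of $x^0$, so that w.h.p. $|S|\le\delta_1n$. For an index set $J$ with $|J|\le\delta_1n$, the distance from $b$ to the span of $A_J$ is $\|x^0_{J^c}\|$ times a chi variable with $m-|J|$ degrees of freedom. For feasible $x$, this distance is at most $3\sqrt n\|x_{J^c}\|$. A union bound over $J$, as in Lemma 4.1, gives $k>0$ such that w.h.p.

$$\|x_{J^c}\|\ge k\|x^0_{J^c}\|\quad\text{for all such }J\text{ and all feasible }x.$$

Let $x=x^0+h$ be feasible, with penalty at most that of $x^0$. Put $J=\{i:|x_i|\ge\varepsilon\}$. Then $|J|\le|S|$ and

$$\|x_{J^c}\|_1\le\sum_{i\in S\setminus J}\phi_\varepsilon(x_i^0).\tag{19}$$

Hence $k^2\|x^0_{J^c}\|^2\le\varepsilon^2|S\setminus J|$. So at least half of the indices in $S\setminus J$ satisfy $|x_i^0|\le2\varepsilon/k$. It follows that w.h.p. $|S\setminus J|\le\eta n$, where $\eta=2\mathbb P(0<|X|\le2\varepsilon/k)+\varepsilon$.

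By Lemma 4.1 i) with the fraction $\delta_2$, and by (19),

$$(\delta_2-\delta_1-\eta)k_0n|h|_n\le\|h_{(S\cup J)^c}\|_1\le\|h_{S\setminus J}\|_1\le\sqrt\eta\,n|h|_n.$$

Since $\eta\to0$ as $\varepsilon\to0$, this forces $h=0$ for small $\varepsilon$.

iii) Let $\gamma=0$. Let $H=H(X,Z)$ satisfy $\sup|H|<B$ and $\mathbb EH^2=r^2$. Then
$$N\ge\Big(\int\sigma^2\Big)^{1/2}\mathbb E[HZ]-\mathbb Ec_{\phi_\varepsilon}(X,H).$$
For $z'>z$ and $u>0$, take

$$H=-X\mathbf 1_{\{|X|\le M\}}+uZ\mathbf 1_{\{z'<|Z|<M\}}.$$

We have $\mathbb E\phi_\varepsilon(X+H)/\varepsilon\le\mathbb P(|X|>M)+\mathbb P(|Z|>z')$, while $\mathbb E\phi_\varepsilon(X)/\varepsilon\to\rho$. For large $M$ and small $\varepsilon$, the expected cost is therefore negative for every $u$.

Thus $\delta_{\rm RS}(\varepsilon)\ge(\mathbb E[HZ])^2/\mathbb EH^2$. As $u\to\infty$, this tends to $\mathbb E[Z^2;z'<|Z|<M]$. Let $\varepsilon\to0$, then $M\to\infty$, then $z'\downarrow z$. The last inequality in iii) holds because $\mathbb E[Z^2\mid|Z|>z]>1$. $\square$

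**Remark.** (1) By ii) and iii), $\liminf_{\varepsilon\to0}\delta_{\rm RS}/\delta_c\ge z^2$, which is unbounded as $\rho\to0$. The function $\gamma$ therefore cannot be dropped from (7).

(2) Suppose the nonzero values of $X$ have magnitude at least $a_0>0$. For $\varepsilon\le a_0$, the sum $\sum_i\phi_\varepsilon(x_i)/\varepsilon$ equals $\|x^0\|_0$ at $x^0$, and it is nonincreasing in $\varepsilon$ at every $x$. So equivalence at one cap implies equivalence at all smaller caps, and $\delta_c$ is nondecreasing on $(0,a_0]$. Consequently, the supremum of the caps in $(0,a_0]$ that give equivalence converges in probability to
$$\sup\{\varepsilon\le a_0:\delta_c(\varepsilon)<\delta\}>0.$$
This holds for every $\delta\in(\rho,1)$, except possibly the countably many values at which $\delta_c$ is constant on an interval.

(3) In contrast, the number $\varepsilon_0$ of [22] is w.h.p. $O(n^{-1/2})$ when $\delta>\rho$. To see this, delete one bounded nonzero entry of $x^0$ and restore feasibility by Lemma 4.1 ii). All but at most $\|x^0\|_0-1$ entries of the resulting vector are $O(n^{-1/2})$.

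## 5 Conclusions

For Gaussian equations and i.i.d. sparse signals in the proportional regime, we have determined the threshold at which joint optimization of binary weights and unknowns returns the sparsest solution. The threshold is the square of (7). The same formula covers all concave penalties in Subsection 1.3, and its replica symmetric restriction is wrong for small caps.

We have not evaluated (7) numerically, nor described its optimal parameters. It also remains open how closely a polynomial-time method, such as the homotopy of [22], can approach $\delta_c(\varepsilon)$.

## References

[1] M. Aizenman, R. Sims, and S. L. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, *Physical Review B*, Vol. 68, 214403, 2003.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Information and Inference*, Vol. 3(3), 2014.

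[3] A. Bereyhi, R. R. Müller, and H. Schulz-Baldes, Statistical mechanics of MAP estimation: general replica ansatz, *IEEE Transactions on Information Theory*, Vol. 65(12), 2019.

[4] W. Bian and X. Chen, A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty, *SIAM Journal on Numerical Analysis*, Vol. 58(1), 2020.

[5] R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, *Inverse Problems*, Vol. 24(3), 035020, 2008.

[6] A. Crisanti and H.-J. Sommers, The spherical $p$-spin interaction spin glass model: the statics, *Zeitschrift für Physik B*, Vol. 87, 1992.

[7] D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, *Journal of the American Mathematical Society*, Vol. 22(1), 2009.

[8] S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, *Journal of Statistical Physics*, Vol. 111, 2003.

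[9] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Mathematics*, Vol. 1317, 1988.

[10] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, *Communications in Mathematical Physics*, Vol. 233, 2003.

[11] Y. Kabashima, T. Wadayama, and T. Tanaka, A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization, *Journal of Statistical Mechanics*, L09003, 2009.

[12] H. A. Le Thi, T. Pham Dinh, H. M. Le, and X. T. Vo, DC approximation approaches for sparse optimization, *European Journal of Operational Research*, Vol. 244(1), 2015.

[13] Y. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Transactions on Information Theory*, Vol. 56(7), 2010.

[14] D. Panchenko, The Parisi ultrametricity conjecture, *Annals of Mathematics*, Vol. 177(1), 2013.

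[15] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[16] M. Stojnic, Lifting $\ell_q$-optimization thresholds, arXiv preprint, 2013.

[17] M. Stojnic, Fully lifted random duality theory, arXiv preprint, 2023.

[18] M. Talagrand, The Parisi formula, *Annals of Mathematics*, Vol. 163(1), 2006.

[19] M. Wang, W. Xu, and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, *IEEE Transactions on Information Theory*, Vol. 57(11), 2011.

[20] C.-H. Zhang and T. Zhang, A general theory of concave regularization for high-dimensional sparse estimation problems, *Statistical Science*, Vol. 27(4), 2012.

[21] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, Does $\ell_p$-minimization outperform $\ell_1$-minimization?, *IEEE Transactions on Information Theory*, Vol. 63(11), 2017.

[22] W. Zhu, Z. Huang, J. Chen, and Z. Peng, Iterative weighted thresholding method for sparse solution of underdetermined linear equations, preprint, Fuzhou University.
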